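\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{A Short Proof of the Consistency of Ranking Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian ranking method orders $p$ units, each measured with error, by
minimising a posterior expected loss. Kenney (2019) showed that such
methods are consistent, even with a misspecified prior and loss, when
$s(p)p^2(\E\sigma)^{1/3}\to0$. Here $\sigma$ is the standard error of a
unit and $s(p)$ is the scale of the loss. We give a short proof, made up
of one lemma about a single unit and three elementary inequalities about
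a pair of units. The idea is to compare the true values directly with a
draw from the posterior. The proof also improves the exponent $1/3$ to
$1/2$. Separate examples show that $1/2$ is optimal, and that the
conditions used in the original proof but missing from its statement
cannot be omitted.
\end{abstract}

\subsection*{keywords}
Ranking; Consistency; Misspecified prior; Coupling

\section{Introduction}

In latent variable ranking, we wish to put $p$ unknown values
$\Theta_1,\ldots,\Theta_p$ in decreasing order, given estimates $X_i$
with known standard errors $\sigma_i$. The problem goes back to
Bechhofer (1954) and Gupta (1956). The simplest method, {\em value
ranking}, sorts the $X_i$. Hall and Miller (2010) study its reliability
as $p$ grows. Bayesian methods allow for unequal standard errors by
minimising a posterior expected loss. They include ranking by posterior
mean (Gupta and Hsiao, 1983) and by posterior expected rank (Laird and
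Louis, 1989), and their output can depend strongly on the prior (Kenney,
He and Gu, 2016).

Kenney (2019, Theorem 3.5) gave a general consistency theorem for these
methods, in which both the prior and the loss may be wrong. The proof in
that paper, which is the only one we know, rests on seven preliminary
results. It bounds posterior means and variances, and deduces upper and
lower bounds for the posterior loss of a pair in three regimes. It then
counts pairs of close observations, counts the pairs on which the method
disagrees with value ranking, and appeals to a separate proof that value
ranking is consistent.

We keep two of Kenney's ideas: truncating the posterior second moment,
and using value ranking as a competitor to the Bayes rule. The rest is
replaced by a coupling. We draw $\Theta'$ from the posterior, and show
that it is within $O(\E\sigma)$ of both $X$ and $\Theta$ on average. Value
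ranking then has small loss at $\Theta'$, and hence so does the Bayes
rule. A Lipschitz minorant of the loss carries this from $\Theta'$ to
$\Theta$. We finish by separating small gaps from large ones, which is
the usual margin argument of classification theory (Mammen and Tsybakov,
1999; for ranking, see Cl\'emen\c{c}on, Lugosi and Vayatis, 2008). No
result from any of these papers is assumed.

Section~\ref{Framework} sets out the conditions and proves the one lemma
we need. Section~\ref{Main} proves the theorem. Section~\ref{Examples},
which plays no part in the proof, examines the hypotheses and the
exponent.

\section{Framework}\label{Framework}

At stage $p$, the triples $(\Theta_i,\sigma_i,X_i)$, $i=1,\ldots,p$, are
i.i.d. The true value $\Theta_i$ has a fixed density $f\leqslant M$ with
finite variance. The standard error $\sigma_i$ is independent of
$\Theta_i$, and its distribution depends on $p$. Given $\Theta_i=\theta$
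and $\sigma_i=\sigma>0$, the estimate $X_i$ has mean $\theta$, variance
$\sigma^2$, and a known density $q(x;\theta,\sigma)$ with respect to some
dominating measure $\nu$. If $\sigma_i=0$, then $X_i=\Theta_i$ and the
posterior is a point mass.

A ranking is a permutation $\rho$ that puts unit $i$ in position
$\rho(i)$, and we write
$\theta_\rho=(\theta_{\rho^{-1}(1)},\ldots,\theta_{\rho^{-1}(p)})$. Given
a prior density $\pi$, which need not be $f$, and a loss $R_p$, the {\em
Bayesian ranking} $\hat\rho$ minimises the posterior expectation of
$R_p(\Theta_\rho)$.

Throughout, $C$ is a constant that may change from line to line. It
depends only on $f$, $\pi$ and the constants in the conditions below.

\subsection{Conditions on the Likelihood and the Prior}

For given $x$ and $\sigma$, let $Y$ be a random variable with density
proportional to the likelihood $q(x;\cdot,\sigma)$, and put
$$T(x,t)=\E\big((Y-x)^2-t^2\sigma^2\big)_+ .$$

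\begin{assumption}\label{Lik}
The likelihood is integrable, and $\E(Y-x)^2\leqslant K\sigma^2$ for a
constant $K$.
\end{assumption}

\begin{definition}
The prior $\pi$ is {\em quasiunimodal} if there are $m$ and $\epsilon>0$
such that $\pi(\theta)\geqslant\epsilon\pi(y)$ whenever $\theta$ lies
between $m$ and $y$. It is {\em tail-dominating} if there are $B,r>0$ and
$t_0\geqslant1$ such that, for all $x$, $\sigma>0$ and $t\geqslant t_0$,
\begin{equation}\label{Tail}
T(x,t)<B\sigma^2t\,\min\{\pi(rt),\pi(-rt)\}.
\end{equation}
\end{definition}

These are Kenney's conditions in the form in which the original proof
uses them. They differ from the printed statement in two places.
\begin{itemize}
\item The bound on $f$ is assumed in Kenney's Lemmas 3.2 and 3.4, but is
not repeated in the theorem deduced from them.
\item Kenney's Definition 2.4 has $\pi(rt)$ in place of the minimum, and
has the range $0<t\sigma<x$. No quasiunimodal prior satisfies it as
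$t\to0$, so we require only $t\geqslant t_0$. On the other hand, Kenney's
Lemma 2.6 applies it without the side condition $t\sigma<x$, and
Proposition 2.13 there applies that lemma to observations of either sign.
We therefore state it for all $x$ and both tails. For a location family,
$T$ does not depend on $x$, so the side condition makes no difference.
\end{itemize}
Section~\ref{Examples} shows that the theorem becomes false if the bound
on $f$ or the second tail is dropped, or if the side condition is
restored.

\begin{lemma}\label{Draw}
Let Assumption~\ref{Lik} hold, and let $\pi$ be quasiunimodal and
tail-dominating. Consider one unit $(\Theta,X)$ with fixed standard error
$\sigma$. Let $\Theta'$ be drawn from the posterior under $\pi$,
independently of $\Theta$ given $X$. Then $\E|\Theta'-X|\leqslant
C\sigma$.
\end{lemma}

\begin{proof}
We may take $\sigma>0$. Quasiunimodality gives
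$\epsilon\pi(y)\leqslant\pi(m)$ and
$\epsilon|y-m|\pi(y)\leqslant\int\pi=1$, so $\pi(y)$ and $|y|\pi(y)$ are
bounded. It also turns \eqref{Tail} into
\begin{equation}\label{Tail2}
T(x,t)<C\sigma^2t\,\pi(\theta)
\qquad\text{for }t\geqslant t_0\text{ and }|\theta|\leqslant rt.
\end{equation}
In particular $\pi>0$. The posterior given $X=x$ is the law of $Y$
weighted by $\pi(Y)/w(x)$, where $w(x)=\E\pi(Y)$.

{\em Case $\sigma\leqslant1$.} Take $t=t_0+(|x|+2\sqrt K)/r$. By
Chebyshev's inequality, $|Y|\leqslant rt$ with probability at least
$3/4$. Averaging \eqref{Tail2} over $\theta=Y$ on this event gives
$T(x,t)\leqslant C\sigma^2t\,w(x)$. Since $\pi$ is bounded,
\begin{equation}\label{Small}
\E\big((\Theta'-x)^2\mid X=x\big)\leqslant
t^2\sigma^2+C\,\frac{T(x,t)}{w(x)}\leqslant C\sigma^2(1+|x|)^2 .
\end{equation}
Hence $\E|\Theta'-X|\leqslant C\sigma(1+\E|X|)\leqslant C\sigma$.

{\em Case $\sigma>1$.} Now $\E|X|\leqslant C\sigma$, so it suffices to
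bound $\E|\Theta'|$. Given $\Theta=\theta$ and $X=x$, put
$$t=t_0+|\theta|/r,\qquad d=t(2\sigma+|x|),\qquad
g(x)=\frac{\sigma^2}{\sigma^2+x^2}.$$
Markov's inequality and \eqref{Tail2} give $P(|Y-x|>d)\leqslant
T(x,t)/(d^2-t^2\sigma^2)\leqslant C\pi(\theta)g(x)$. Since $|y|\pi(y)$ is
bounded,
$$\E\big(|\Theta'|\mid\Theta=\theta,X=x\big)\leqslant
|x|+d+C\,\frac{\pi(\theta)g(x)}{w(x)}.$$
The first two terms have mean at most $C\sigma$, because
$\E(|X|\mid\Theta)\leqslant|\Theta|+\sigma$ and $\E\Theta^2<\infty$. For
the third, we use $f\leqslant M$ and
$\int\pi(\theta)q(x;\theta,\sigma)\,d\theta=w(x)\int
q(x;\theta,\sigma)\,d\theta$ to get
$$\E\,\frac{\pi(\Theta)g(X)}{w(X)}\leqslant
M\iint g(x)q(x;\theta,\sigma)\,\nu(dx)\,d\theta\leqslant
4M\int g(\theta)\,d\theta\leqslant C\sigma.$$
The middle step uses $g(x)\leqslant2g(\theta)(1+(x-\theta)^2/\sigma^2)$.
This is Peetre's inequality, and follows from
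$\theta^2\leqslant2x^2+2(x-\theta)^2$.
\end{proof}

The first case is a shortened form of Kenney's Lemma 2.6. That lemma
treats only small $\sigma$, and the second case is needed because the
theorem allows occasional large standard errors. For normal errors, Chen
(2023) gives related bounds on posterior means under a wrong prior, also
treating small and large $\sigma$ separately.

\subsection{Conditions on the Loss}

\begin{definition}
A pairwise loss $l(x,y)$, equal to zero for $x\geqslant y$, is {\em
restrained} if it is decreasing in $x$, increasing in $y$ and Lipschitz
on $\{x<y\}$, and there are positive constants $a,b,D,\lambda$ with
$$l(x,y)>b(y-x)\ \text{ for }x<y<x+a,\qquad
l(x,y)<D+\lambda(y-x)\ \text{ for }x<y.$$
A sequence of losses $L_p$ is {\em regular}, with scale $s(p)$, if
$L_p(\theta)$ lies between two fixed positive multiples of
$s(p)\sum_{i<j}l(\theta_i,\theta_j)$ for some restrained $l$.
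\end{definition}

Up to constant factors, a restrained loss lies between $\phi(y-x)$ and
$\psi(y-x)$, where
$$\phi(z)=z_+\land1,\qquad\psi(z)=(1+z)1_{z>0}.$$
Accordingly, we define
$$\Phi(\rho,\theta)=p^{-2}\sum_{\rho(i)<\rho(j)}\phi(\theta_j-\theta_i),
\qquad
\Psi(\rho,\theta)=p^{-2}\sum_{\rho(i)<\rho(j)}\psi(\theta_j-\theta_i).$$
All that we use about a regular loss is that
\begin{equation}\label{Sandwich}
C^{-1}\Phi(\rho,\theta)\leqslant\frac{L_p(\theta_\rho)}{s(p)p^2}
\leqslant C\,\Psi(\rho,\theta).
\end{equation}

\section{Main Theorem}\label{Main}

\subsection{Consistency}

A method is {\em consistent} with respect to $L_p$ if $\E
L_p(\Theta_{\hat\rho})\to0$ as $p\to\infty$, the expectation being under
the true distribution. The loss $L_p$ by which the method is judged need
not be the loss $R_p$ that it minimises. The scales $s(p)=1$, $p^{-1}$
and $p^{-2}$ give total, per-unit and per-pair loss.

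\subsection{Statement and Proof}

\begin{theorem}\label{MainTheorem}
In the setting of Section~\ref{Framework}, let Assumption~\ref{Lik} hold.
Let $\hat\rho$ be the Bayesian ranking for a regular loss $R_p$ and a
quasiunimodal tail-dominating prior. Let $L_p$ be any regular loss, with
scale $s(p)$, and let $\delta=\delta_p=\E\sigma_1$. Then
$$\E L_p(\Theta_{\hat\rho})\leqslant C\,s(p)p^2(\delta\land1)^{1/2}.$$
In particular, $\hat\rho$ is consistent whenever
$s(p)p^2\delta^{1/3}\to0$.
\end{theorem}

\begin{proof}
By \eqref{Sandwich}, we need to bound $\E\Psi(\hat\rho,\Theta)$. This is
at most $1+2\E|\Theta_1|$, so we may assume $\delta\leqslant1$. Draw
$\Theta'_i$ from the posterior independently for each unit, and put
$$e_i=|\Theta_i-X_i|+|X_i-\Theta'_i|.$$
By Lemma~\ref{Draw}, applied conditionally on $\sigma_i$, we have $\E
e_i\leqslant C\delta$.

{\em Step 1: value ranking has small loss at $\Theta'$.} If
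$X_i\geqslant X_j$ but $\Theta'_i<\Theta'_j$, then both
$\Theta'_j-\Theta'_i$ and $|\Theta_j-\Theta_i|$ are at most $e_i+e_j$.
So whenever $X_i\geqslant X_j$,
$$\psi(\Theta'_j-\Theta'_i)\leqslant
1_{|\Theta_j-\Theta_i|\leqslant2e_i}+
1_{|\Theta_j-\Theta_i|\leqslant2e_j}+e_i+e_j .$$
Since $\Theta_j$ is independent of $(\Theta_i,e_i)$, the first indicator
has mean at most $4M\E e_i$, and similarly for the second. The right-hand
side is symmetric in $i$ and $j$, so summing over unordered pairs gives
$\E\Psi(\tau,\Theta')\leqslant C\delta$ for the value ranking $\tau$.

{\em Step 2: pass from $\tau$ to $\hat\rho$, and from $\Theta'$ to
$\Theta$.} By the definition of $\hat\rho$, we have $\E
R_p(\Theta'_{\hat\rho})\leqslant\E R_p(\Theta'_\tau)$. Applying
\eqref{Sandwich} to $R_p$, whose scale cancels, we get
$\E\Phi(\hat\rho,\Theta')\leqslant C\E\Psi(\tau,\Theta')\leqslant
C\delta$. As $\phi$ is $1$-Lipschitz,
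$$\phi(\Theta_j-\Theta_i)\leqslant\phi(\Theta'_j-\Theta'_i)+e_i+e_j,$$
and therefore $\E\Phi(\hat\rho,\Theta)\leqslant C\delta$.

{\em Step 3: pass from $\Phi$ to $\Psi$.} Let $0<h\leqslant1$. For $z>0$,
we have $1\leqslant1_{z\leqslant h}+\phi(z)/h$ and
$z\leqslant\phi(z)/h+hz^2$. (For $z>1$, the latter follows from the
arithmetic--geometric mean inequality.) Thus for all $z$,
$$\psi(z)\leqslant1_{|z|\leqslant h}+hz^2+2\phi(z)/h.$$
Putting $z=\Theta_j-\Theta_i$ and summing over
$\hat\rho(i)<\hat\rho(j)$ gives
$$\E\Psi(\hat\rho,\Theta)\leqslant
2Mh+2h\operatorname{Var}(\Theta_1)+C\delta/h.$$
Take $h=\delta^{1/2}$, or let $h\to0$ if $\delta=0$. The last assertion
of the theorem follows from $(\delta\land1)^{1/2}\leqslant\delta^{1/3}$.
\end{proof}

\section{Examples}\label{Examples}

The examples use two regular losses,
$$N_p(\theta)=\sum_{i<j}1_{\theta_i<\theta_j},\qquad
A_p(\theta)=\sum_{i<j}(\theta_j-\theta_i)_+ .$$
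Let $\mu_i$ be the posterior means. Since $z_+-(-z)_+=z$, the posterior
expectation of $A_p(\Theta_\rho)$ is
\begin{equation}\label{PM}
A^*+\sum_{\rho(i)<\rho(j)}(\mu_j-\mu_i)_+ ,
\end{equation}
where $A^*$ is the sum, over all pairs, of the expected loss of the
better of the two orders. This is the known fact that posterior mean
ranking is the Bayesian ranking for $A_p$ (Gupta and Hsiao, 1983; Kenney,
2019).

\subsection{The Bounded Density and the Second Tail}

We use normal errors and posterior mean ranking. Here $T(x,t)\leqslant
C\sigma^2te^{-t^2/2}$ for $t\geqslant1$, so the standard normal prior
satisfies \eqref{Tail}.

First take that prior, let every $\sigma_i$ equal $v=p^{-7}$, and give
$\Theta_i$ the distribution function $1/\log(1/\theta)$ on $(0,e^{-1}]$,
which has unbounded density. Two true values both lie in $(0,v)$ with
probability $(7\log p)^{-2}$, and they are then misranked with
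probability bounded away from zero. So $\E
N_p(\Theta_{\hat\rho})\to\infty$, although $p^2\delta^{1/3}\to0$.

Next take the half-normal prior on $[0,\infty)$, which satisfies
\eqref{Tail} for the right tail only. Let $\Theta_i$ be uniform on
$[-2,-1]$, and let $\sigma_i$ be $v$ or $2v$ with equal probability. The
posterior is a truncated normal with mean $(1+o(1))\sigma_i^2/|X_i|$. So
with probability tending to one, all the units with $\sigma_i=2v$ are
ranked first, and a fixed fraction of the pairs is misranked.

\subsection{The Exponent}\label{Exponent}

In the remaining two examples, $\sigma_i=1$ with probability $p^{-1/2}$,
and $\sigma_i=0$ otherwise, so that $\delta=p^{-1/2}$. We call these
units {\em noisy} and {\em exact} respectively. For an integer $k=k_p$,
the method uses the regular loss
$$R_p=\begin{cases}2A_p&\text{if }N_p<kp/4,\\
A_p&\text{otherwise.}\end{cases}$$

\begin{lemma}\label{Blocks}
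Suppose that there are $n$ noisy units, and that the exact values are
distinct and lie in an interval of length $W$. If
$\max(3,n)\leqslant k\leqslant p/8$ and $2k^2W<A^*<\infty$, then
$\hat\rho$ misranks at least $(k/4-n)p$ pairs.
\end{lemma}

\begin{proof}
At most $np$ pairs involve a noisy unit. A ranking with fewer than
$(k/4-n)p$ misranked pairs therefore has $N_p<kp/4$ whatever the noisy
values are, so its posterior loss is at least $2A^*$. We construct a
ranking that does better.

Start from posterior mean ranking. Cut the exact units into consecutive
blocks of $k$, leaving fewer than $k$ over, and reverse each block within
the positions that it occupies. This misranks at least
$(p-n-k)(k-1)/2\geqslant kp/4$ exact pairs, so $R_p=A_p$. Each reversal
changes the order of at most $k(k+n)\leqslant2k^2$ pairs, and each of
these adds at most the range of that block's values to \eqref{PM}. The
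ranges sum to at most $W$, so the posterior loss is at most
$A^*+2k^2W<2A^*$.
\end{proof}

Now let $\Theta_i$ be uniform on $[0,1]$, with normal errors and a
standard normal prior. A noisy unit has posterior $N(X_i/2,1/2)$. If
$|X_i|\leqslant2$, then placing it on either side of an exact unit has
expected loss bounded away from zero. So for some $c>0$, with probability
tending to one, $A^*>cp^{3/2}$ and $n\leqslant2p^{1/2}$. Taking
$k=\lfloor(c/2)^{1/2}p^{3/4}\rfloor$ in Lemma~\ref{Blocks}, we find that
$\E N_p(\Theta_{\hat\rho})$ is at least a constant multiple of
$p^{7/4}=p^2\delta^{1/2}$.

The exponent $1/2$ is therefore optimal. The example also shows that the
exponent must stay outside the expectation, as it is in the statement of
Kenney's theorem, although the end of the proof there has it inside.
Indeed, for $s(p)=p^{-7/4}$ we have $s(p)p^2\E(\sigma_1^{1/3})\to0$, but
the method is not consistent with respect to $s(p)N_p$.

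\subsection{The Side Condition}

If the side condition $t\sigma<|x|$ is kept, our proof still covers total
and per-unit loss. It also covers every scale when the standard errors
are uniformly small.

\begin{proposition}
Suppose that \eqref{Tail} is assumed only for $t\sigma<|x|$, with
$\pi(rt\operatorname{sgn}x)$ in place of the minimum. Then for some
$\sigma_0>0$,
$$\E L_p(\Theta_{\hat\rho})\leqslant
C\,s(p)p^2\big((\delta\land1)^{1/2}+pP(\sigma_1>\sigma_0)\big).$$
Hence $s(p)p^2\delta^{1/3}\to0$ implies consistency if
$\sigma_1\leqslant\sigma_0$ almost surely, or if $s(p)\geqslant
p^{-3/2}$.
\end{proposition}

\begin{proof}
Let $\kappa=\max(t_0,2/r)$, and choose $\sigma_0$ with $\kappa\sigma_0<1$
and $4K\sigma_0^2\leqslant1$. For $\sigma\leqslant\sigma_0$, we have
$P(|Y-x|\leqslant1)\geqslant3/4$. If $|x|\geqslant|m|+1$, then
$t=\kappa|x|$ meets the side condition, and
$w(x)\geqslant\frac34\epsilon\pi(r\kappa x)$, so \eqref{Small} holds. If
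$|x|<|m|+1$, then $w(x)$ is bounded below, since $\pi$ is positive and
quasiunimodal, so \eqref{Small} follows from Assumption~\ref{Lik}.

The proof of Theorem~\ref{MainTheorem} now applies conditionally on
$\max_i\sigma_i\leqslant\sigma_0$. The complementary event is independent
of $\Theta$, so it adds at most $CpP(\sigma_1>\sigma_0)$ to
$\E\Psi(\hat\rho,\Theta)$. Finally, if $s(p)\geqslant p^{-3/2}$, the rate
condition gives $p\delta^{2/3}\to0$, so that
$pP(\sigma_1>\sigma_0)\leqslant p\delta/\sigma_0=o(\delta^{1/3})$.
\end{proof}

For per-pair loss, this weaker condition is not enough. Take $\sigma_i$
and $R_p$ as in Section~\ref{Exponent}, with $k=\lfloor p/8\rfloor$. Let
$\Theta_i$ be exponential with mean $8$. Let $\pi(\theta)$ be
proportional to $e^{-6\theta}$ for $\theta\geqslant0$, and to
$(1-\theta)^{-2}$ for $\theta<0$. For a noisy unit, let $X$ be uniform on
$[\theta-\sqrt3,\theta+\sqrt3]$, unless $\theta<-\theta_0$ for a large
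constant $\theta_0$. In that case, let $X$ be uniform on
$[\log|\theta|-1,\log|\theta|]$ with probability $\theta^{-4}$, and
otherwise uniform on the interval that restores mean $\theta$ and
variance $1$. The endpoints of this interval are $\theta\pm\sqrt3+o(1)$
as $\theta\to-\infty$.

The likelihood at $x$ has two parts. The near part is supported on
$|\theta-x|\leqslant2$, and has integral between $2/5$ and $2$. The far
part equals $\theta^{-4}$ on
$[-e^{x+1},-e^x]\cap(-\infty,-\theta_0)$. It is absent for $x\leqslant0$,
and otherwise adds at most $10e^{-x}$ to $\E(Y-x)^2$. So
Assumption~\ref{Lik} holds, and so does the weaker tail condition, with
$t_0=2$ and $r=1/6$.

After weighting by $\pi$, the near and far parts have masses of order
$e^{-6x}$ and $e^{-5x}$ as $x\to\infty$. The posterior law of
$-e^{-x}\Theta'$ therefore tends to the density proportional to $u^{-6}$
on $[1,e]$. With probability tending to one, there are two noisy units
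with observations in $[3\log p,3\log p+\frac12]$, since the number of
such units is binomial with mean of order $p^{1/8}$. For both of them,
$-p^{-3}\Theta'$ has posterior density bounded below on $[\sqrt e,e]$, so
$A^*>cp^3$ for some $c>0$. Also $W=O(\log p)$ and $n\leqslant2p^{1/2}$
with probability tending to one. By Lemma~\ref{Blocks}, a fixed fraction
of the pairs is then misranked, although $\delta\to0$.

\section{Conclusions}

The expected loss of a Bayesian ranking is at most a constant multiple of
$s(p)p^2(\E\sigma)^{1/2}$. This gives Kenney's consistency theorem, with
the best exponent possible for the class of regular losses.

The prior and the likelihood enter the proof only through
Lemma~\ref{Draw}. The theorem therefore holds for any other prior whose
posterior draws are within $O(\sigma)$ of the observation on average. One
example is the improper uniform prior, for which this is immediate from
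Assumption~\ref{Lik}. Similarly, Step 2 needs $\hat\rho$ to minimise the
posterior loss only to within a constant factor, so the same bound holds
for approximate minimisers.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}

\item Bechhofer, R. E. (1954). A single-sample multiple decision
procedure for ranking means of normal populations with known variances.
{\em Ann. Math. Statist.} 25, 16--39.

\item Chen, J. (2023). On the robustness of posterior means.
arXiv:2303.08653 (revised December 2024).

\item Cl\'emen\c{c}on, S., Lugosi, G. and Vayatis, N. (2008). Ranking and
empirical minimization of $U$-statistics. {\em Ann. Statist.} 36,
844--874.

\item Gupta, S. S. (1956). {\em On a decision rule for a problem in
ranking means.} PhD thesis, University of North Carolina.

\item Gupta, S. S. and Hsiao, P. (1983). Empirical Bayes rules for
selecting good populations. {\em J. Statist. Plann. Inference} 8,
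87--101.

\item Hall, P. and Miller, H. (2010). Modeling the variability of
rankings. {\em Ann. Statist.} 38, 2652--2677.

\item Kenney, T. (2019). Consistency of ranking estimators.
arXiv:1909.00747.

\item Kenney, T., He, H. and Gu, H. (2016). Prior distributions for
ranking problems. arXiv:1610.08779.

\item Laird, N. M. and Louis, T. A. (1989). Empirical Bayes ranking
methods. {\em J. Educ. Statist.} 14, 29--46.

\item Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination
analysis. {\em Ann. Statist.} 27, 1808--1829.

\end{list}

\end{document}
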